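# Type Reduction Can Save Exponentially Many Rules in Robust Takagi-Sugeno State Feedback with up to $(2-\varepsilon)n$ Linear Premise Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we compare the numbers of rules that static interval type-2 and type-1 fuzzy controllers need to stabilize the same uncertain system. Fix $1\le\alpha<2$. For all large $n$ and every $R$ above a fixed power of $n$, we construct a linear single-input plant with $n$ states and at most $R$ interval parameters. A Karnik-Mendel type-2 controller with at most $R$ rules stabilizes it quadratically. Every product-inference type-1 controller with at most $\alpha n$ linear premise variables needs $R^{\kappa n}$ rules to stabilize it robustly, even locally, where $\kappa>0$ depends only on $\alpha$. The designer may choose these premise variables, arbitrary membership functions, and arbitrary polynomial consequents of degree at most four. For type-2 controllers with linear consequents and constant firing intervals, as in our construction, the exponent is optimal up to a constant factor. The gap carries over to decentralized extended dissipative control of large-scale systems built from these plants. Finally, in an example whose premise variables are its 201 states, 153 type-2 rules suffice and more than $2\times10^{11}$ affine type-1 rules are necessary.

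**Keywords:** type-2 fuzzy, type reduction, imperfect premise matching, rule explosion, large-scale system, extended dissipativity.

## I. Introduction

Industrial processes often consist of many coupled units whose parameters are known only within intervals. The interval type-2 Takagi-Sugeno (T-S) model describes such a unit by local linear models with uncertain weights. Its controller is again a list of rules, and the length of that list largely determines the cost of implementation. A type-2 controller also needs a type reduction step. Since type-1 fuzzy systems are already universal approximators, one must ask what this step can achieve that a moderately larger type-1 rule base cannot.

In [1], decentralized type-2 state feedback with extended dissipativity is designed for large-scale systems. That work adopts the imperfect premise matching of [2], in which the controller may have its own premises and its own number of rules. Neither paper determines how small this number can be. The standard type reducer is that of Karnik and Mendel (KM) [3]. In [4], type-2 controllers with smaller rule bases than their type-1 counterparts are reported experimentally. In [5], it is shown that a KM controller cannot in general be implemented by a type-1 controller with the same rule base. Other explanations of the advantage are proposed in [6] and [7]. These works do not bound the size of all type-1 controllers that stabilize a given plant.

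Several related limitations are known. In [8], Sugeno systems with a bounded number of rules are shown to be nowhere dense. Exponential gaps between shallow and deep representations of a prescribed function are proved in [9] and [10]. A stabilizing controller, however, need not resemble any prescribed function. For stabilization itself, [11] shows that quadratic stabilization can require nonlinear feedback, [12] that nonlinear plants can require two hidden layers, and [13] that robust discrete-time stabilization can require nonlinear dynamic feedback. Upper bounds on the size of neural controllers for polytopic systems are given in [14]. We know of no earlier exponential separation between type-1 and type-2 controllers for a stabilization problem.

The contribution of this paper is as follows. First, we construct linear plants that $R$ type-2 rules stabilize but that require $R^{\kappa n}$ product-inference type-1 rules. The bound holds for every choice of at most $\alpha n$ linear premise variables, $\alpha<2$, so no change of state coordinates removes it. Next, we transfer the gap to the large-scale setting of [1]. Finally, we prove an upper bound $R^{O(n)}$, independent of accuracy, for replacing any KM controller with linear consequents and constant firing intervals.

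The main new tool is a plant of polynomial size that forces every stabilizing static controller to follow a given law on a test set. The rank estimate adapts Forster's method [15]. Oscillating functions of a quadratic form were used as hard functions in [10].

Section II formulates the problem, Section III gives the main results, Section IV presents an example, and Section V concludes. The auxiliary definitions and lemmas are in the appendix.

## II. Problem Formulation

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $t_+=\max(t,0)$. Consider $N$ subsystems with states $x^{(i)}\in\mathbf R^n$ and scalar inputs $u^{(i)}$.

***Plant of Sub-System $i$:***

$$\dot x^{(i)}=\sum_{l=0}^{p}\tilde w_{il}\Big(A_lx^{(i)}+B_lu^{(i)}+\sum_{i'\ne i}\bar A_{ii'l}\,x^{(i')}\Big)+D_i\omega^{(i)},\qquad z^{(i)}=C_ix^{(i)}. \tag{1}$$

The grades $\tilde w_{il}(t)$ are *admissible* if they are measurable, $\underline w_l\le\tilde w_{il}\le\overline w_l$, and $\sum_l\tilde w_{il}=1$. We only need constant lower and upper grades. For an isolated subsystem without disturbance, we drop $i$ and write $x=(x_0,\dots,x_{n-1})$ and

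$$\dot x=\sum_{l=0}^p\tilde w_l(A_lx+B_lu). \tag{2}$$

An *interval plant* is a system

$$\dot x=f_0(x,u)+\sum_{l=1}^p\theta_lf_l(x,u),\qquad\theta\in[0,1]^p, \tag{3}$$

with linear maps $f_l$. It has the form (2) with $p+1$ rules. Rule $0$ has the model $f_0$ and a grade in $[0,1]$. Rule $l\ge1$ has the model $f_0+pf_l$ and a grade in $[0,1/p]$.

***Controller Rule $j$*** $(j=1,\dots,c)$:

**IF** $g_1(x)$ is $N_1^j$ and … and $g_\Omega(x)$ is $N^j_\Omega$, **THEN** $u=\pi_j(x)$.

The premise variables $g_\beta$ are linear forms chosen by the designer and shared by the rules. Each $\pi_j$ is a polynomial of degree at most four; the usual choice is $\pi_j(x)=G_jx$. The firing interval of rule $j$ is

$$[\underline m_j(x),\overline m_j(x)]=\Big[\prod_{\beta}\underline\mu_{j\beta}(g_\beta(x)),\ \prod_\beta\overline\mu_{j\beta}(g_\beta(x))\Big].$$

The membership functions $\underline\mu_{j\beta}\le\overline\mu_{j\beta}$ are arbitrary nonnegative functions with $\sum_j\underline m_j(x)>0$ for $x\neq0$ near the origin. Only ratios of firing strengths matter, so bounded membership functions can be scaled into $[0,1]$.

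A *KM controller* applies the midpoint of the type-reduced set:

$$u_{KM}=\frac{u_-+u_+}{2},\qquad [u_-(x),u_+(x)]=\Big\{\frac{\sum_jm_j\pi_j(x)}{\sum_jm_j}:\ \underline m_j(x)\le m_j\le\overline m_j(x)\Big\}. \tag{4}$$

With linear consequents, this is the controller of [1] for a particular choice of its state-dependent type reduction weights. A *type-1 controller* has $\underline\mu_{j\beta}=\overline\mu_{j\beta}=\mu_{j\beta}$, so that

$$u(x)=\frac{\sum_jm_j(x)\pi_j(x)}{\sum_jm_j(x)},\qquad m_j(x)=\prod_{\beta=1}^\Omega\mu_{j\beta}(g_\beta(x)). \tag{5}$$

A controller *fails* if every neighborhood of the origin contains a nonzero state that is a closed-loop equilibrium for some constant admissible grades. In that case no neighborhood is attracted to the origin for all admissible grades.

## III. Main Result

In this section, we first show that type reduction can save exponentially many rules. We then bound the possible saving.

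**Theorem 1.** There is an absolute constant $C$, and for each $\alpha\in[1,2)$ there are $\kappa>0$ and $n_0$, with the following property. For all $n\ge n_0$ and $R\ge n^C$, there is a plant (2) with $n$ states, one input and at most $R$ rules such that:

1. A KM controller with at most $R$ rules, linear consequents and constant firing intervals gives $x^T\dot x\le-|x|^2$ for all $x$ and all admissible grades.
2. Every type-1 controller (5) with $\Omega\le\alpha n$ and fewer than $R^{\kappa n}$ rules fails.

All entries of the plant matrices and of the KM gains are at most $R$ in absolute value.

**Proof.** We specify a test datum in the sense of Definition 2 in the appendix. Lemma 2 turns it into a plant and a KM controller. We then show that a type-1 controller that does not fail produces a matrix of large rank.

*Step 1: a piecewise quadratic function.* Put $k=n-2$ and write $x=(x_0,x_1,y)$, where the coordinates of $y\in\mathbf R^k$ are indexed modulo $k$. Fix an odd integer $q\ge n$.

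Take the rows of a Hadamard matrix of order $2^{\lceil\log_2k\rceil}$, truncated to $k$ entries, together with their negatives. For $\sigma$ uniform in this list, $\mathbb E\sigma_i=0$ and $\mathbb E\sigma_i\sigma_{i'}=0$ when $i\ne i'$. Enumerate all pairs consisting of a shift modulo $k$ and a member of the list as $(a_b,\sigma^b)$, $b=1,\dots,J$. Then $J\le4k^2$. Define

$$\mathcal T=\{1\}\times\{1,\dots,J\}\times[-1,1]^k,\qquad t_{b,i}(x)=y_i+\sigma_i^by_{i+a_b}+2x_0+4(x_1-bx_0),$$

$$\Psi(t)=\int_0^4(t-\tau)_+\,d\tau,\qquad s^*=1+\sum_{b,i}\Psi(t_{b,i}).$$

On the slice $x_1=b$ of $\mathcal T$ we have $t_{b,i}\in[0,4]$. On the same slice, $t_{b',i}\le0$ for $b'>b$ and $t_{b',i}\ge4$ for $b'<b$. In these three ranges $\Psi(t)$ equals $t^2/2$, $0$ and $4t-8$, respectively. Therefore

$$s^*(1,b,y)=p_b(y):=\tfrac12\sum_i(y_i+\sigma^b_iy_{i+a_b})^2+\text{an affine function of }y. \tag{6}$$

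With $S=16kJ^2+2$, we have $1\le s^*\le S-1$ on $\mathcal T$.

*Step 2: the test datum.* Put $\lambda=26qk^2$, $\eta=1/(32S\lambda^2)$ and $\epsilon=\eta^2/20$. Let $v=0$ on $[S,\infty)$, and let

$$v(s)=\int_s^S(\tau-s)\frac{1-\cos\lambda\tau}{4S}\,d\tau=\varpi(s)+8\eta\cos\lambda s,\qquad0\le s\le S. \tag{7}$$

Here $\varpi$ is a quadratic polynomial. The function $v$ is convex and $-\frac12\le v'\le0$.

Let $K=\lceil16kJS/\epsilon\rceil$. As the forms $\ell_l$, take $x_0$ and all the forms $\frac4K(t_{b,i}-\frac{4j}Kx_0)$ with $1\le j\le K$. On $\mathcal T$, the function $s=\sum_l(\ell_l)_+$ is obtained from $s^*$ by replacing each integral with its right Riemann sum. Hence $s\ge1$ and $0\le s^*-s\le\epsilon/S$ there. Finally, define the quadratic forms

$$Q_b(x)=x_0^2\,p_b(y/x_0)+S(x_1-bx_0)^2.$$

Then $Q_b=s^*$ on slice $b$, and $Q_b\ge S$ on the other slices.

This is a test datum of size $q^{O(1)}$. Lemma 2 gives a plant and a KM controller with $x^T\dot x\le-|x|^2$. Their numbers of rules and their coefficients are at most $q^{C_0}$, for an absolute constant $C_0$.

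Now let $u$ be a type-1 controller with $c$ rules and $\Omega\le\alpha n$ that does not fail. For some small $\rho>0$, no point of $\rho\mathcal T$ is an equilibrium for any constant admissible grades. Write $\Lambda=\sum_l\ell_l$. Lemma 2(b), (7) and $|v(s)-v(s^*)|\le\eta$ give

$$\left|\frac{2u(\rho\xi)/\rho-\Lambda(\xi)-\varpi(s^*(\xi))}{8\eta}-\cos\lambda s^*(\xi)\right|<\frac14,\qquad\xi\in\mathcal T. \tag{8}$$

*Step 3: a slice adapted to the premise variables.* Split the premise variables into two groups, each of size at most $\lceil\Omega/2\rceil$, and put $d=k-\lceil\Omega/2\rceil$. Choose $d$-dimensional subspaces $Y_1,Y_2\subset\mathbf R^k$ such that the second group vanishes at $(0,0,e)$ for $e\in Y_1$, and the first group vanishes at $(0,0,f)$ for $f\in Y_2$. For every fixed $b$, the firing strengths factor as

$$m_j\big(\rho(1,b,e+f)\big)=m_j'(e)\,m_j''(f),\qquad e\in Y_1,\ f\in Y_2. \tag{9}$$

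By (6), $p_b(e+f)=p_b(e)+p_b(f)-p_b(0)+\mathcal B_b(e,f)$, where

$$\mathcal B_b(e,f)=2e^Tf+\sum_i\sigma_i^b(e_if_{i+a_b}+e_{i+a_b}f_i),\qquad|\mathcal B_b(e,f)|\le4|e||f|.$$

Averaging first over the signs and then over the shifts gives

$$\frac1J\sum_b\mathcal B_b(e,f)^2\ge\frac1k\sum_{i,i'}(e_if_{i'}+e_{i'}f_i)^2\ge\frac2k|e|^2|f|^2.$$

Sum this inequality over orthonormal bases of $Y_1$ and $Y_2$. For some $b$, the squared singular values of $\mathcal B_b$ on $Y_1\times Y_2$ then sum to at least $2d^2/k$. Fix this $b$, and let $\varsigma_1,\dots,\varsigma_r$ be the singular values that are at least $k^{-1/2}$. Since all singular values are at most $4$, we have $16r+1\ge2d^2/k$. Also $d\ge(1-\alpha/2)n-3$. For $n$ large in terms of $\alpha$, it follows that

$$r\ge(2-\alpha)^2n/40. \tag{10}$$

*Step 4: a Fourier matrix inside the slice.* Let $e^t,f^t$ be the orthonormal singular vectors belonging to $\varsigma_t$, and put $h_t=(2\pi/(\lambda q\varsigma_t))^{1/2}$. For $\nu,\nu'\in\{0,\dots,q-1\}^r$, define

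$$e(\nu)=\sum_th_t\nu_te^t,\qquad f(\nu')=\sum_th_t\nu'_tf^t,\qquad\xi_{\nu\nu'}=(1,b,e(\nu)+f(\nu')).$$

Both $|e(\nu)|^2$ and $|f(\nu')|^2$ are at most $2\pi qk^{3/2}/\lambda\le\frac14$. Thus $\xi_{\nu\nu'}\in\mathcal T$. The phases have the form

$$\Theta_{\nu\nu'}:=\lambda s^*(\xi_{\nu\nu'})=\Theta'(\nu)+\Theta''(\nu')+\frac{2\pi}q\nu^T\nu'.$$

Since $q$ is odd, both $[\exp(\mathrm i\Theta_{\nu\nu'})]$ and $[\exp(2\mathrm i\Theta_{\nu\nu'})]$ have orthogonal rows of length $q^{r/2}$. Their real parts therefore have spectral norm at most $q^{r/2}$.

By (5), the fraction in (8) at $\xi=\xi_{\nu\nu'}$ equals $P_{\nu\nu'}/W_{\nu\nu'}$, where

$$W_{\nu\nu'}=\sum_jm_j(\rho\xi)>0,\qquad P_{\nu\nu'}=\sum_jm_j(\rho\xi)\,\frac{2\pi_j(\rho\xi)/\rho-\Lambda(\xi)-\varpi(s^*(\xi))}{8\eta}.$$

By (6), the last fraction is a polynomial of degree at most four in $(\nu,\nu')$. By (9), all columns of $P$ and $W$ lie in the span of the products of the functions $m'_j(e(\nu))$ with monomials in $\nu$ of degree at most four. This span has dimension at most $c(r+1)^4\le cn^4$. Lemma 3 now gives, for $n\ge7$,

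$$c\ge\frac{q^{r/2}}{7n^4}\ge q^{r/2-5}. \tag{11}$$

*Step 5: the choice of $q$.* Put $C=2C_0$, and let $q$ be the largest odd integer not exceeding $R^{1/C_0}$. Then $q^{C_0}\le R$ and $q\ge R^{1/C}\ge n$. By (10) and (11), for large $n$ we obtain $c\ge R^{\kappa n}$ with $\kappa=(2-\alpha)^2/(100C)$. This completes the proof.

**Remark 1:** The lower bound does not depend on a Lyapunov function or on a design method. A smaller type-1 controller leaves actual equilibria arbitrarily close to the origin, whatever its gains are.

**Remark 2:** Suppose that (4) is replaced by blending with the weights $\beta_j\underline m_j+(1-\beta_j)\overline m_j$, for constants $\beta_j\in[0,1]$. This covers the Nie-Tan reducer [16] and the controller of [1] with constant type reduction weights. The result is a type-1 controller with at most $2c$ rules. On the plant of Theorem 1 it therefore needs $c\ge R^{\kappa n}/2$ when $\Omega\le\alpha n$. The same bound holds for any controller that is stabilizing for every choice of type reduction weights.

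**Remark 3:** Some restriction on the premises is unavoidable. Every law with $|u(x)|\le L|x|$ is pointwise a convex combination of the $2n$ consequents $\pm L\sqrt n\,x_\beta$. With unrestricted nonlinear premise variables, the whole law could thus be hidden in the premises.

**Corollary:** Let $N$, the matrices $\bar A_{ii'},D_i,C_i$, and matrices $\phi,\psi_1,\psi_2,\psi_3$ satisfying Assumption 1 be given. Write the plant of Theorem 1 as $\dot x=f(x,u,\theta)$, and consider the system of the form (1) given by

$$\dot x^{(i)}=a\,f(x^{(i)},u^{(i)},\theta^{(i)})+\theta_i'\sum_{i'\neq i}\bar A_{ii'}x^{(i')}+D_i\omega^{(i)},\qquad\theta'_i\in[0,1].$$

For all sufficiently large $a$, decentralized KM controllers with at most $R$ rules each make it exponentially stable and extended dissipative. In contrast, a decentralized static controller that vanishes at the origin fails if even one subsystem uses a type-1 law (5) with $\Omega\le\alpha n$ and fewer than $R^{\kappa n}$ rules.

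**Proof.** Let $x,\omega,z$ be the stacked vectors, and let $\bar A,\bar D,\bar C$ be the corresponding block matrices. Take $V=\zeta|x|^2$ with $\zeta>\|\bar C^T\phi\bar C\|$. Under the KM controllers,

$$\dot V\le-2\zeta(a-\|\bar A\|)|x|^2+2\zeta x^T\bar D\omega.$$

This gives exponential stability for $\omega=0$ when $a>\|\bar A\|$. Since $\psi_3>0$, a Schur complement shows that $\dot V\le\mathcal J$ for large $a$, where $\mathcal J$ is the supply rate of Definition 1. Integrating and using $z^T\phi z\le V$ gives (13).

For the last claim, set all $\theta_i'=0$, put the other subsystems at the origin, and apply Theorem 1. This completes the proof.

Now we show that the exponent in Theorem 1 has the right order.

**Theorem 2.** Let $u_{KM}$ be a KM controller with $R\ge n+1$ rules, linear consequents and constant firing intervals. For every $\gamma>0$, there is a type-1 controller with at most $(6R/n)^{2n+2}$ rules such that

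$$|u(x)-u_{KM}(x)|\le\gamma|x|\qquad\text{for all }x\ne0.$$

Its premise variables are the $n$ states and its consequents are linear. Its membership functions are locally bounded but may be discontinuous.

**Proof.** The maximum in (4) is attained by taking $m_j=\overline m_j$ when $G_jx>u_+(x)$ and $m_j=\underline m_j$ otherwise. The minimum is attained in the same way with the condition $G_jx<u_-(x)$. These index sets are cut out of the points $G_j$ by half-spaces. Half-spaces in $\mathbf R^n$ have VC dimension $n+1$, so Sauer's lemma [17] allows at most $(\mathrm eR/(n+1))^{n+1}$ such sets. Hence there is a set $\mathcal A$ of at most that many row vectors with

$$u_+(x)=\max_{a\in\mathcal A}ax,\qquad u_-(x)=\min_{a\in\mathcal A}ax.$$

We select the extremal pair by exponential weights. To do so at every scale, the rules must also detect the size of $x$.

Fix $B>1$, and put $\operatorname{lev}(t)=\lceil\log_B|t|\rceil$, with $\operatorname{lev}(0)=-\infty$. A *label* is a pair $\iota=(\beta^*,\delta)$, where $\beta^*$ is a coordinate, $\delta\in\{0,1,2\}^n$ and $\delta_{\beta^*}=0$. Its score is

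$$Z_\iota(x)=4n\operatorname{lev}(x_{\beta^*})+\sum_\beta\varphi_{\delta_\beta}\big(\operatorname{lev}(x_\beta)-\operatorname{lev}(x_{\beta^*})\big),$$

where $\varphi_0(t)=2t+2$, $\varphi_1(t)=t+\frac32$ and $\varphi_2=0$. After collecting terms, the coefficient of $\operatorname{lev}(x_\beta)$ is positive if $\delta_\beta<2$ and zero otherwise. We set $Z_\iota=-\infty$ if a coordinate with $\delta_\beta<2$ vanishes.

For $x\ne0$, let $\bar l=\max_\beta\operatorname{lev}(x_\beta)$. Call a label *correct* if $\operatorname{lev}(x_{\beta^*})=\bar l$ and $\delta_\beta=\min(2,\bar l-\operatorname{lev}(x_\beta))$ for all $\beta$. Correct labels exist and have the same finite score.

Every other label scores at least $\frac12$ less. Indeed, for an integer $t\le0$, the value $\varphi_{\min(2,-t)}(t)$ exceeds the other two by at least $\frac12$. If instead $\operatorname{lev}(x_{\beta^*})=\bar l-g$ with $g\ge1$, then the first term of the score loses $4ng$, while the sum gains at most $2ng$.

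For every label $\iota$ and all $a,a'\in\mathcal A$, take a rule with consequent $\frac12(a+a')x$ and firing strength

$$\exp\Big(HZ_\iota(x)+K\sum_{\beta:\,\delta_\beta<2}(a_\beta-a'_\beta)\,x_\beta B^{-\operatorname{lev}(x_\beta)-\delta_\beta}\Big), \tag{12}$$

understood as zero when $Z_\iota=-\infty$. This is a product of locally bounded functions of single coordinates. The number of rules is $n3^{n-1}|\mathcal A|^2\le(6R/n)^{2n+2}$.

For a correct label, the sum in (12) equals $B^{-\bar l}(a-a')\hat x$, where $\hat x$ is $x$ with the coordinates having $\delta_\beta=2$ set to zero. Moreover, $|x-\hat x|\le\sqrt n|x|/B$ and $B^{-\bar l}\ge1/(B|x|)$.

Call a pair *good* if $(a-a')\hat x\ge u_+(\hat x)-u_-(\hat x)-\gamma|x|/2$. For a good pair, $|\frac12(a+a')\hat x-u_{KM}(\hat x)|\le\gamma|x|/4$. Since $u_{KM}$ is Lipschitz, we can fix $B$ so large that every good pair satisfies $|\frac12(a+a')x-u_{KM}(x)|\le\gamma|x|/2$.

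Among rules with correct labels, the relative weight of pairs that are not good is at most $|\mathcal A|^2\exp(-K\gamma/(2B))$. Fix $K$ large. The sum in (12) is bounded independently of $x$, so the relative weight of incorrect labels tends to zero uniformly in $x$ as $H\to\infty$. All consequents, and $u_{KM}(x)$ itself, are bounded by $\max_{a\in\mathcal A}|a|\,|x|$. Thus the remaining error is at most $\gamma|x|/2$ for large $K$ and $H$. This completes the proof.

**Remark 4:** Suppose that a controller as in Theorem 2 gives $x^TX\dot x\le-|x|^2$ on some plant (2), with $X>0$. For small $\gamma$, its type-1 replacement gives $x^TX\dot x\le-\frac12|x|^2$. For large $n$ and $R\ge n^C$, the worst-case cost of giving up type reduction in this class, with $\Omega\le\alpha n$, is therefore $R^{\Theta(n)}$ rules.

## IV. Example

When the type-1 premise variables are the states themselves, a simpler datum gives explicit numbers. Let $r\ge2$ be even, $n=2r+1$, and $x=(x_0,y,y')$ with $y,y'\in\mathbf R^r$. Take

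$$\mathcal T=\{1\}\times\{0,1\}^{2r},\qquad Q_1=x_0^2+y^Ty',\qquad S=r+2,\qquad\eta=\frac1{8S}.$$

The linear forms are $x_0$ and $y_i+y_i'-x_0$ for $1\le i\le r$. Then $s=Q_1=1+y^Ty'$ on $\mathcal T$.

Let $v$ interpolate $(S-s)^2/(4S)$ linearly at $s=0,2,\dots,S$, and let $v=0$ beyond $S$. It has $S/2$ breakpoints, and on $\mathcal T$,

$$v(s)=\frac{(S-s)^2}{4S}+\eta+\eta(-1)^{y^Ty'}.$$

Lemma 2 gives a plant with $n^{O(1)}$ rules and a stabilizing KM controller with $3r/2+3$ rules.

Consider a type-1 controller with $c$ affine rules and the states as premise variables, and suppose that it does not fail. By Lemma 2(b), for small $\rho$ the quantity

$$\Big(\sum_jm_j(\rho\xi)\Big)\Big(\frac{2u(\rho\xi)}\rho-\Lambda(\xi)-\frac{(S-s(\xi))^2}{4S}-\eta\Big)$$

has the sign $(-1)^{y^Ty'}$ throughout $\mathcal T$. Regard it as a matrix indexed by $y$ and $y'$. Each firing strength factors as in (9) and multiplies a polynomial of degree at most two in the binary vector $y$. The rank is therefore at most $c(1+r+\binom r2)$. By [15], every real matrix with this Hadamard sign pattern has rank at least $2^{r/2}$. Hence

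$$c\ge\frac{2^{r/2}}{1+r+\binom r2}.$$

Table 1 evaluates these bounds. No simulation is involved.

Table 1

| States | Type-2 rules that suffice | Type-1 rules that are necessary |
|---|---|---|
| 81 | 63 | at least $1278$ |
| 121 | 93 | more than $5.8\times10^5$ |
| 201 | 153 | more than $2.2\times10^{11}$ |

This example also covers the minimum t-norm. On $\rho\mathcal T$, the function $\min_\beta\mu_{j\beta}$ takes at most $2n$ values, and its superlevel sets are product sets. It is therefore a nonnegative combination of at most $2n$ products, and the lower bound holds after division by $2n$.

## V. Conclusion

In this paper, the numbers of rules needed for robust stabilization by static type-1 and interval type-2 controllers have been compared. On suitable linear interval plants, $R$ rules with KM type reduction suffice, whereas product-inference type-1 controllers with at most $\alpha n$ linear premise variables, $\alpha<2$, need $R^{\kappa n}$ rules. For linear consequents and constant firing intervals, the order of the exponent cannot be improved. These are worst-case results for specially constructed plants. A problem for future research is whether an exponential gap persists when each type-1 rule may choose its own linear premise variables.

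## VI. Appendix

**Assumption 1** ([18], with no feedthrough). The matrices satisfy $\phi=\phi^T\ge0$, $\psi_1=\psi_1^T\le0$, $\psi_3=\psi_3^T>0$ and $(\|\psi_1\|+\|\psi_2\|)\|\phi\|=0$.

**Definition 1** ([18]). Put $\mathcal J=z^T\psi_1z+2z^T\psi_2\omega+\omega^T\psi_3\omega$. The closed loop is *extended dissipative* if there is a constant $\rho_0$, depending only on $x(0)$, such that

$$\int_0^t\mathcal J\,d\tau-z(t)^T\phi z(t)\ge\rho_0 \tag{13}$$

for all $t\ge0$, all $\omega\in L_2$ and all admissible grades.

**Definition 2.** A *test datum* consists of:

- a set $\mathcal T=\{1\}\times T_1\times\dots\times T_{n-1}$, where each $T_\beta$ is a nonempty finite set or $[-1,1]$;
- linear forms $\ell_1,\dots,\ell_L$ and quadratic forms $Q_1,\dots,Q_J$ on $\mathbf R^n$;
- numbers $S\ge2$ and $\eta\in(0,1]$;
- a convex, nonincreasing, $\frac12$-Lipschitz function $v$ on $[0,\infty)$ that vanishes on $[S,\infty)$.

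Write $s=\sum_l(\ell_l)_+$, $\Lambda=\sum_l\ell_l$ and $\epsilon=\eta^2/20$. For every $\xi\in\mathcal T$, we require that $1\le s(\xi)\le S-1$ and that some $b$ satisfies

$$|Q_b(\xi)-s(\xi)|\le\epsilon/S,\qquad Q_{b'}(\xi)\ge S\quad(b'\ne b). \tag{14}$$

The *size* $\Delta$ is the maximum of $n,L,J,S,1/\eta$, the cardinalities of the finite $T_\beta$, and the norms of the $\ell_l$, the $Q_b$ and the points of $\mathcal T$. The exponents in bounds written $\Delta^{O(1)}$ are absolute.

**Lemma 1.** For every test datum and $\gamma\in(0,1]$, there is a KM controller with linear consequents and constant firing intervals such that

$$|2u_{KM}-\Lambda-v(s)|\le\gamma\quad\text{on }\mathcal T.$$

Its number of rules and its gains are $(\Delta/\gamma)^{O(1)}$. If $v$ is piecewise linear with $T$ breakpoints, then $L+T+1$ rules suffice. The law has Lipschitz constant at most $S+\sum_l|\ell_l|$, and $u_{KM}(tx)=t\,u_{KM}(x)$ for all real $t$.

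**Proof.** Linear interpolation on $\lceil S/\gamma\rceil$ equal subintervals of $[0,S]$ changes $v$ by at most $\gamma/2$ and preserves its listed properties. It is therefore enough to achieve error $\gamma/2$ for piecewise linear $v$.

The map $\Phi(s)=s+v(s)$ is convex, has slopes in $[\frac12,1]$, and is the identity beyond $S$. Hence

$$\Phi^{-1}(w)=w-\sum_{t=1}^Td_t(\tau_t-w)_+,\qquad d_t\ge0,\quad\sum_td_t\le1,\quad\tau_t\in[0,S].$$

For a small $\delta>0$, use the following rules:

- one rule with firing interval $[1,1]$ and consequent $0$;
- for each $l$, a rule with interval $[0,\delta]$ and consequent $\ell_l/\delta$;
- for each $t$, a rule with interval $[0,d_t]$ and consequent $\tau_tx_0$.

The type-reduced set consists of the numbers

$$\frac{\sum_la_l\ell_l(x)+\sum_tb_td_t\tau_tx_0}{1+\sum_tb_td_t+\delta\sum_la_l},\qquad a_l,b_t\in[0,1]. \tag{15}$$

Each is a linear form in $x$ of norm at most $S+\sum_l|\ell_l|$. This gives the Lipschitz bound and positive homogeneity. Oddness follows from $u_+(-x)=-u_-(x)$.

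Let $x\in\mathcal T$, and first set $\delta=0$ in (15). All the ratios are at most $w$ exactly when $s+\sum_td_t(\tau_t-w)_+\le w$. Their maximum is therefore $\Phi(s)$. Their minimum is $\sum_l\min(\ell_l,0)=\Lambda-s$, attained with all $b_t=0$. The two extremes add up to $\Lambda+v(s)$.

Restoring $\delta$ changes each ratio by at most $\delta L(S+L\Delta^2)$. Choose $\delta$ so that this equals $\gamma/4$. This completes the proof.

**Lemma 2.** For every test datum, there are an interval plant (3) and a controller from Lemma 1, with numbers of rules and coefficients bounded by $\Delta^{O(1)}$, such that:

(a) the closed loop satisfies $x^T\dot x\le-|x|^2$ for all $x$ and $\theta$;

(b) if $\xi\in\mathcal T$, $\rho>0$ and $u\in\mathbf R$ satisfy $|2u/\rho-\Lambda(\xi)-v(s(\xi))|\ge\eta$, then the right side of (3) vanishes at $(\rho\xi,u)$ for some $\theta$.

**Proof.** We use the shifted input $U=2u-\Lambda(x)$. The idea is to make the worst-case value of $x^T\dot x$ approximate a Fenchel-Young gap, which is small only when $U$ is close to $v(s)$.

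*Step 1: the gap function.* Let $\chi(s)=\int_s^\infty v$. It is convex, its derivative $-v$ is $\frac12$-Lipschitz, and $0\le v\le S/2$. Put $I=\lceil S^2/\epsilon\rceil$, $h=S/I$ and $s_t=th$ for $0\le t\le I$. For $t\ge1$, put

$$a_t=\chi(s_{t-1})-\chi(s_t)\ge0,\qquad c_t=v(s_{t-1})-v(s_t)\ge0.$$

Define

$$F_0(x,U)=-\chi(0)x_0^2+\sum_{t\ge1}(a_tx_0^2-hx_0U)_++\sum_l(\ell_l(x)U)_++\sum_b\sum_{t\ge1}c_t\big(s_tx_0^2-Q_b(x)\big)_+.$$

Let $\xi\in\mathcal T$ and $s=s(\xi)$. The terms of $F_0(\xi,U)$ behave as follows.

- Since $a_t$ is nonincreasing, the first two terms add up to $\max_{0\le t\le I}(-\chi(s_t)-s_tU)$.
- The third term is at least $sU$, with equality when $U\ge0$.
- The last term is within $\epsilon$ of $\chi(s)$. Indeed, $\chi(s)=\int_0^S(\tau-s)_+(-v'(\tau))\,d\tau$ differs from $\sum_tc_t(s_t-s)_+$ by at most $hv(0)\le\epsilon/2$. By (14), only one $b$ can contribute, and replacing $s$ by $Q_b(\xi)$ costs at most $\epsilon/2$.

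By convexity, $-\chi(s_t)-s_tv(s)\le-\chi(s)-sv(s)$ for every $t$. Hence

$$F_0(\xi,v(s))\le\epsilon. \tag{16}$$

Suppose instead that $|U-v(s)|\ge\eta$. Since $1\le s\le S-1$ and $h\le\eta/2$, there is a node with $\eta/2\le|s-s_t|\le\eta$ for which $s-s_t$ has the sign of $U-v(s)$. Using $\chi(s_t)\le\chi(s)-v(s)(s_t-s)+\frac14(s_t-s)^2$, we get

$$F_0(\xi,U)\ge(s-s_t)(U-v(s))-\tfrac14(s-s_t)^2-\epsilon\ge\tfrac14\eta^2-\epsilon=4\epsilon. \tag{17}$$

*Step 2: decay away from the test set.* The function $F_0(\xi,\cdot)$ has Lipschitz constant at most $S+L\Delta^2$. Apply Lemma 1 with $\gamma=\epsilon/(S+L\Delta^2)$, and put $\hat F(x)=F_0(x,2u_{KM}(x)-\Lambda(x))$. By (16), $\hat F\le2\epsilon$ on $\mathcal T$. By Lemma 1, $\hat F(tx)=t^2\hat F(x)$ for all real $t$, and

$$|\hat F(x)-\hat F(x')|\le L_F(|x|+|x'|)\,|x-x'|,\qquad L_F=\Delta^{O(1)}.$$

Put $M=1+L_F+2L_F^2\Delta^2/\epsilon$. Whenever $x=x_0\xi+e$ with $\xi\in\mathcal T$, we have

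$$\hat F(x)\le2\epsilon x_0^2+L_F(2\Delta|x_0|+|e|)|e|\le\tfrac52\epsilon x_0^2+(M-1)|e|^2. \tag{18}$$

Choose finite sets $T'_\beta\subset T_\beta$, each of cardinality $\Delta^{O(1)}$, such that every point of $\mathcal T$ is within $\sqrt{\epsilon/M}$ of $\mathcal T'=\{1\}\times\prod_\beta T'_\beta$. Define

$$\Pi(x)=\min_{\xi\in\mathcal T'}|x-x_0\xi|^2=\sum_{\beta\ge1}\min_{t\in T'_\beta}(x_\beta-tx_0)^2,\qquad F=F_0-3\epsilon x_0^2-M\Pi.$$

Apply (18) with the minimizing $\xi$, and put $\epsilon_0=\epsilon/(4\Delta^2)$. Then

$$F(x,2u_{KM}(x)-\Lambda(x))\le-\tfrac\epsilon2x_0^2-\Pi(x)\le-\epsilon_0|x|^2. \tag{19}$$

On $\mathcal T$ we have $M\Pi\le\epsilon$. Thus (17) gives

$$F(\xi,U)\ge0\qquad\text{if }\xi\in\mathcal T\text{ and }|U-v(s(\xi))|\ge\eta. \tag{20}$$

*Step 3: the plant.* As $t$ increases through $T'_\beta$, the values $(x_\beta-tx_0)^2$ form a sequence $r_0,r_1,\dots$ that is first nonincreasing and then nondecreasing. Therefore $-\min_jr_j=-r_0+\sum_j(r_{j-1}-r_j)_+$. It follows that

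$$F(x,U)=x^TE_0x+\sum_{l=1}^{p'}\big(x^T(E_lx+b_lU)\big)_+$$

for suitable matrices $E_l$ and vectors $b_l$. Here $p'$ and all coefficients are $\Delta^{O(1)}$, and $\xi^TE_0\xi<0$ on $\mathcal T$. Let $\mathbf e_\beta$ be the standard basis vectors, and define the plant by

$$\epsilon_0\dot x=E_0x+\sum_{l=1}^{p'}\theta_l(E_lx+b_lU)+\sum_{\beta=1}^{n-1}\vartheta_\beta(x_0\mathbf e_\beta-x_\beta\mathbf e_0),\qquad\theta_l\in[0,1],\quad|\vartheta_\beta|\le\Gamma, \tag{21}$$

where $\Gamma=\Delta\sum_{l\ge0}\|E_l\|+\Delta^2\|E_0\|\sum_{l\ge1}|b_l|$. After an affine change of the parameters $\vartheta_\beta$, this has the form (3). The last sum in (21) is orthogonal to $x$. The maximum of $\epsilon_0x^T\dot x$ over the parameters is therefore $F(x,U)$, and (19) proves (a).

*Step 4: the equilibrium.* By linearity, we may take $\rho=1$ in (b). Put

$$\Sigma_0=-\xi^TE_0\xi>0,\qquad\Sigma=\sum_l\big(\xi^T(E_l\xi+b_lU)\big)_+.$$

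By (20), $\Sigma\ge\Sigma_0$. We also have $\Sigma\ge|U|$. For $U\ge0$, the third term of $F_0$ contributes $sU\ge U$. For $U<0$, the second term contributes at least $S|U|$.

Set $\theta_l=\Sigma_0/\Sigma$ when the $l$th term of $\Sigma$ is positive, and $\theta_l=0$ otherwise. The vector

$$w=E_0\xi+\sum_l\theta_l(E_l\xi+b_lU)$$

is then orthogonal to $\xi$. Since $\theta_l|U|\le\Sigma_0\le\Delta^2\|E_0\|$, we have $|w|\le\Gamma$, however large $U$ is.

Choose $\vartheta_\beta=-w_\beta$. This cancels coordinates $1,\dots,n-1$ of the right side of (21). What remains is a multiple of $\mathbf e_0$ that is orthogonal to $\xi$. Since $\xi_0=1$, it is zero. This completes the proof.

**Lemma 3.** Let $\Theta,P,W$ be real $m\times m$ matrices. Suppose that the entrywise cosines satisfy $\|\cos\Theta\|\le\sqrt m$ and $\|\cos2\Theta\|\le\sqrt m$. Suppose also that $W>0$ and $|P/W-\cos\Theta|<\frac14$ entrywise. Then the columns of $P$ and $W$ together span a space of dimension $D\ge\sqrt m/7$.

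**Proof.** We use the following theorem of Forster [15]. If $X_1,\dots,X_m\in\mathbf R^D$, $m\ge D$, and every $D$ of these vectors are linearly independent, then some invertible matrix $G$ satisfies

$$\frac1m\sum_i\frac{(GX_i)(GX_i)^T}{|GX_i|^2}=\frac1DI.$$

Write $P_{ij}=X_i^TY_j$ and $W_{ij}=X_i^TY'_j$ with vectors in $\mathbf R^D$. The hypotheses on $P$ and $W$ are strict inequalities, so we may perturb the $X_i$ into general position. They are also unchanged when corresponding rows or columns of $P$ and $W$ are multiplied by the same positive number. By Forster's theorem, we may therefore assume that

$$|X_i|=|Y_j'|=1,\qquad\frac1m\sum_iX_iX_i^T=\frac1DI.$$

Let $\mathbb E$ denote the average over all entries, with products taken entrywise. Since $0<W\le1$, we have $\mathbb EW\ge\mathbb EW^2=1/D$. Since $|P|\le\frac54W$, averaging squares along column $j$ gives $|Y_j|\le\frac54$.

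For any matrix $Z$, the Cauchy-Schwarz inequality gives $|\mathbb E(ZP)|\le\|Z\|\max_j|Y_j|/m$ and $|\mathbb E(ZW)|\le\|Z\|/m$. Entrywise, we also have

$$P\cos\Theta\ge W\cos^2\Theta-\tfrac14W=\tfrac14W+\tfrac12W\cos2\Theta.$$

Averaging gives $\frac5{4\sqrt m}\ge\frac1{4D}-\frac1{2\sqrt m}$, that is, $D\ge\sqrt m/7$. This completes the proof.

## References

[1] M. Asadi Jokar, I. Zamani, M. Manthouri and M. Sarbaz, "A novel robust extended dissipativity state feedback control system design for interval type-2 fuzzy Takagi-Sugeno large-scale systems," arXiv preprint, August 2021.

[2] H. K. Lam, H. Li, C. Deters, E. L. Secco, H. A. Wurdemann and K. Althoefer, "Control design for interval type-2 fuzzy systems under imperfect premise matching," *IEEE Trans. Ind. Electron.*, vol. 61, 2014.

[3] N. N. Karnik and J. M. Mendel, "Centroid of a type-2 fuzzy set," *Information Sciences*, vol. 132, 2001.

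[4] H. Hagras, "A hierarchical type-2 fuzzy logic control architecture for autonomous mobile robots," *IEEE Trans. Fuzzy Syst.*, vol. 12, 2004.

[5] D. Wu, "On the fundamental differences between interval type-2 and type-1 fuzzy logic controllers," *IEEE Trans. Fuzzy Syst.*, vol. 20, 2012.

[6] J. M. Mendel, "Explaining the performance potential of rule-based fuzzy systems as a greater sculpting of the state space," *IEEE Trans. Fuzzy Syst.*, vol. 26, 2018.

[7] C. Servin, O. Kosheleva and V. Kreinovich, "Why interval-valued (and type-2) fuzzy methods are often more effective," Tech. Rep. UTEP-CS-25-14, 2025.

[8] B. Moser, "Sugeno controllers with a bounded number of rules are nowhere dense," *Fuzzy Sets and Systems*, vol. 104, 1999.

[9] N. Cohen, O. Sharir and A. Shashua, "On the expressive power of deep learning: a tensor analysis," *Proc. COLT*, 2016.

[10] A. Daniely, "Depth separation for neural networks," *Proc. COLT*, 2017.

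[11] I. R. Petersen, "Quadratic stabilizability of uncertain linear systems: existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Networks*, vol. 3, 1992.

[13] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[14] F. Fabiani and P. J. Goulart, "Robust stabilization of polytopic systems via fast and reliable neural network-based approximations," arXiv:2204.13209, 2022.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[16] M. Nie and W. W. Tan, "Towards an efficient type-reduction method for interval type-2 fuzzy logic systems," *Proc. FUZZ-IEEE*, 2008.

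[17] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[18] B. Zhang, W. X. Zheng and S. Xu, "Filtering of Markovian jump delay systems based on a new performance index," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.
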